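# Prediction with Limited Advice on Easy Data: A Rank-Weighted Regularizer Is Optimal in Both Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with limited advice, a learner follows one of $K$ experts in each round and may inspect the losses of $m$ others. Thune and Seldin (2018) showed that one extra observation allows the regret to scale with the unknown effective range $\varepsilon$ of the losses and to stay bounded on stochastic data. Their stochastic bound carries an extra factor polynomial in $K$, and they left its improvement open. We remove this factor and treat every $m$. A single algorithm, given only $K$ and $m$, has regret $O\big(\varepsilon\sqrt{T(K/m+\log K)}\big)$ against an adversary. On stochastic losses with sorted gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$, its regret is

$$O\Big(\varepsilon^2\sum_{i=2}^K\Big(\frac1m+\frac1i\Big)\frac1{\Delta_i}\Big).$$

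The first bound is minimax optimal, and the second is minimax optimal among problems with a given value of the sum. The same analysis improves the best known guarantee for bandits with decoupled exploration by a factor of up to $\sqrt K$. Our main tool is a Tsallis entropy in which each expert is weighted by its current rank.

## 1 Introduction

Many learning systems repeatedly choose one predictor from a large pool. Evaluating the whole pool after every decision is often too expensive, but evaluating a few alternatives on the same input is affordable. Such evaluations are valuable because they can be *compared*. The difficulty of the input may vary widely between rounds while the predictors stay close to each other, and subtracting one loss from another cancels the common part.

The largest difference between two losses in the same round is called the *effective range*, denoted by $\varepsilon$. When all losses are observed, the regret can scale with $\varepsilon$ (Cesa-Bianchi et al., 2007). When only the incurred loss is observed, it cannot (Gerchinovitz and Lattimore, 2016).

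Thune and Seldin (2018) discovered that one extra observation restores this scaling. Their algorithm, SODA, has adversarial regret $O(\varepsilon\sqrt{KT\log K})+\widetilde O(\varepsilon KT^{1/4})$. On stochastic losses its regret is at most $\mathrm{poly}(K)\,\varepsilon^2\sum_i\Delta_i^{-1}$, where the $\Delta_i$ are the positive suboptimality gaps. Later work reduced the dependence on $K$ for losses in a known interval, without adapting to $\varepsilon$ (Rouyer and Seldin, 2020; Jin et al., 2023). Even those bounds are at least $\sqrt K/\Delta_2$ when the best expert has just one close competitor. This leaves three questions:

- **Q1.** *What is the exact price of an unknown effective range when $m$ extra losses are observed?*
- **Q2.** *Can an algorithm that is optimal against adversaries have stochastic regret $O(\varepsilon^2\sum_i\Delta_i^{-1})$, with no further factor in $K$ or $T$?*
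- **Q3.** *How much do further observations help on stochastic data?*

We answer them with one algorithm. It follows the regularized leader, and it regularizes the expert in rank $r$ as though the pool contained only $r$ experts. Our contributions are the following.

1. For Q1, the minimax regret is of order $\varepsilon\min\{T,\sqrt{T(K/m+\log K)}\}$ (Theorem 5 and Corollary 8). Ignorance of the scale of the losses and of their round-by-round offsets costs only a constant factor.
2. For Q2 and Q3, the same algorithm has regret $O\big(\varepsilon^2\sum_{i\ge2}(1/m+1/i)/\Delta_i\big)$ whenever the best expert is unique (Theorem 6). The theorem also covers corrupted losses and nearly tied experts. A matching lower bound holds for each value of the sum (Theorem 7 and Corollary 8).
3. For bandits with decoupled exploration, we obtain $O(\sqrt{KT})$ and $O(\sum_i\Delta_i^{-1})$ simultaneously (Corollary 9). We also show that the regret stays bounded when several experts are optimal (Proposition 10).

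## 2 Related works

Our results concern adaptation to easy data (Section 2.1) under partial feedback (Section 2.2). The proofs draw on earlier work on regularization (Section 2.3).

### 2.1 Adaptation to easy data

Two kinds of easiness are relevant here.

1. **Small effective range.** Full-information algorithms that are invariant to translating and rescaling the losses were given by Cesa-Bianchi et al. (2007) and de Rooij et al. (2014). Under bandit feedback, Cesa-Bianchi and Shamir (2018) obtained range-dependent bounds from side information.
2. **Stochastic losses.** With full information, regret $O(\log K/\Delta_2)$ is compatible with minimax adversarial regret (Gaillard et al., 2014; Mourtada and Gaïffas, 2019). Negrea et al. (2021) and Bilodeau et al. (2023) proved full-information bounds that interpolate between the two regimes. Theorem 6 has a similar form.

### 2.2 Limited advice and decoupled exploration

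Existing work follows two lines.

1. **Limited advice.** For losses in $[0,1]$, Seldin et al. (2014) determined the adversarial regret up to a factor $\sqrt{\log K}$. The two-layer algorithm of Yun et al. (2018) attains the optimal order. Degenne et al. (2018) obtained bounded regret from free observations in a purely stochastic model of known scale. Saad and Blanchard (2023) studied exp-concave losses when experts can be mixed. The closest work is Thune and Seldin (2018), from which we take the idea of estimating losses relative to the incurred loss.
2. **Decoupled exploration.** In the model of Avner et al. (2012), the learner observes one arm and suffers, without observing it, the loss of another. Rouyer and Seldin (2020) obtained guarantees in both regimes with the $2/3$-Tsallis entropy. Jin et al. (2023) improved the stochastic bound to $O\big((K\sum_i\Delta_i^{-2})^{1/2}\big)$ and allowed several optimal arms.

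### 2.3 Regularization

We borrow the following devices:

- the exponent $2/3$ and curvature-matched exploration, from Rouyer and Seldin (2020);
- root-logarithmic regularization, from Negrea et al. (2021);
- the self-bounding argument, from Wei and Luo (2018) and Zimmert and Seldin (2021);
- clipping at the largest value seen so far, from Cutkosky (2019).

Penalties with sorted weights are familiar in sparse regression (Bogdan et al., 2015). To our knowledge, they have not previously been used to localize a Tsallis entropy.

## 3 Preliminaries

We describe the protocol in Section 3.1 and the algorithm in Section 3.2.

### 3.1 Problem setup

Fix $K\ge2$ and $1\le m\le K-1$. In round $t$, the environment chooses $\ell_t\in\mathbb R^K$. The learner chooses an expert $I_t\in[K]$ and a set $S_t\subseteq[K]$ with $|S_t|\le m$. It suffers $\ell_t(I_t)$ and observes $\ell_t(i)$ for $i\in S_t\cup\{I_t\}$.

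Let $\mathcal F_t$ be generated by the losses and actions of the first $t$ rounds. The environment may be random and adaptive, but $\ell_t$ is independent of $(I_t,S_t)$ given $\mathcal F_{t-1}$. By regret we mean the pseudo-regret

$$R_T=\max_{j\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big).$$

For a fixed loss sequence, this is the expected regret.

All our bounds are expressed through

$$\kappa(n)=\sum_{i=2}^n\Big(\frac1m+\frac1i\Big),\qquad \kappa=\kappa(K).$$

Since $1/i\le\log(i/(i-1))\le2/i$, we have

$$\max\Big\{\frac{n-1}m,\frac{\log n}2\Big\}\le\kappa(n)\le\frac nm+\log n,\qquad 1\le\kappa\le2K,\qquad \frac Km\le2\kappa.\tag{1}$$

We write $\mathcal P$ for the probability simplex on $[K]$, $e_j$ for its vertices, and $p_{(1)}\ge\dots\ge p_{(K)}$ for the sorted coordinates of $p\in\mathcal P$. We often use $p_{(r)}\le1/r$. The letters $C$ and $c$ denote positive universal constants, which we have not optimized.

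### 3.2 A rank-weighted algorithm

Let $g(x)=x\sqrt{\log(e/x)}$ on $[0,1]$, with $g(0)=0$. Let $\mathcal W$ be the convex hull of all permutations of the vector

$$(\omega_1,\dots,\omega_K)=(0,\,2^{1/6},\,3^{1/6},\dots,K^{1/6}).$$

For $w\in\mathcal W$ and $p\in\mathcal P$, define

$$h_w(p)=\sum_{i=1}^Kg(p_i)-1+\frac1{\sqrt m}\sum_{i=1}^Kw_ip_i^{2/3}.$$

Our entropy is $h=\min_{w\in\mathcal W}h_w$. It is concave, being a minimum of concave functions. The rearrangement inequality gives

$$h(p)=\underbrace{\sum_{i=1}^Kg(p_i)-1}_{h_0(p)}+\underbrace{\frac1{\sqrt m}\sum_{r=2}^Kr^{1/6}p_{(r)}^{2/3}}_{h_1(p)}.$$

If $p$ is uniform on $n$ experts, then $h(p)$ is of order $\sqrt{\kappa(n)}$, whatever the value of $K$. This is the purpose of the rank weights. An ordinary $2/3$-Tsallis entropy tuned for the adversarial regime gives every expert the weight $K^{1/6}$, even when only two remain in contention.

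**Algorithm 1 (rank-weighted regularized leader).** Set $L_1=0\in\mathbb R^K$ and $B_1=\gamma_1=0$. For $t=1,2,\dots$:

1. Set $\beta_t=432(\sqrt\kappa\,B_t+\gamma_t)$ and compute the saddle point $(p_t,w_t)$ of
$$\min_{p\in\mathcal P}\max_{w\in\mathcal W}\ \langle L_t,p\rangle-\beta_th_w(p).$$
If $\beta_t=0$, use $1$ in its place in this step.
2. Rank the experts by decreasing $p_t$, breaking ties by increasing $w_t$ and then by index. The subscript $(r)$ refers to the expert in rank $r$.
3. For $r\ge2$, set $z_r=r^{-1/12}p_{t,(r)}^{2/3}$ and $\pi_r=z_r/Z$, where $Z=\sum_{r\ge2}z_r$. Set $\pi_1=1$ and
$$q_{t,(r)}=\min\Big\{1,\ \frac m3\Big(\pi_r+\frac1{2\sqrt{rK}}\Big)\Big\},\qquad r\in[K].$$
4. Draw $I_t\sim p_t$. Independently, draw $S_t$ with $|S_t|\le m$ and inclusion probabilities $q_{t,i}$.
5. Let $d_t(i)=\ell_t(i)-\ell_t(I_t)$, and let $\bar d_t(i)$ be its projection onto $[-B_t,B_t]$. Set
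$$\widehat\ell_t(i)=\mathbb 1\{i\in S_t\}\,\bar d_t(i)/q_{t,i},\qquad b_t=\max_{i\in S_t}|\bar d_t(i)|.$$
6. Update
$$L_{t+1}=L_t+\widehat\ell_t,\qquad \gamma_{t+1}=\sqrt{\gamma_t^2+b_t^2},\qquad B_{t+1}=\max\Big\{B_t,\max_{i\in S_t}|d_t(i)|\Big\}.$$

A maximum over the empty set is zero. Lemma 1 shows that $\sum_iq_{t,i}\le m$, so Step 4 can use systematic sampling (Madow, 1949). Place intervals of lengths $q_{t,i}$ side by side in $[0,m)$, draw $U$ uniformly from $[0,1)$, and select the intervals that meet $U+\mathbb Z$.

The algorithm's choices do not change if all losses are multiplied by a positive constant, or if an arbitrary common offset is added in each round. Its iterate $p_t$ minimizes

$$F_t(p)=\langle L_t,p\rangle-\beta_th(p).$$

This also holds when $\beta_t=0$, because then $L_t=0$.

## 4 Main results

The analysis has two parts.

- **Loss evaluation.** Section 4.1 bounds the bias caused by the unknown scale (Lemma 2). It then shows that the cost of one update is controlled by the entropy $h(p_t)$ itself (Proposition 3).
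- **Regret minimization.** Section 4.2 derives the adversarial and stochastic bounds (Theorems 5 and 6) and establishes their optimality (Theorem 7 and Corollary 8).

Table 1 compares the guarantees for one extra observation.

| Algorithm | Adapts to $\varepsilon$ | Adversarial regret | Stochastic regret |
|---|---|---|---|
| Thune and Seldin (2018) | yes | $\varepsilon\sqrt{KT\log K}+\widetilde O(\varepsilon KT^{1/4})$ | $\mathrm{poly}(K)\,\varepsilon^2\sum_i\Delta_i^{-1}$ |
| Jin et al. (2023), losses in $[0,1]$ | no | $\sqrt{KT}$ | $(K\sum_i\Delta_i^{-2})^{1/2}$ |
| Algorithm 1 | yes | $\varepsilon\sqrt{KT}$ | $\varepsilon^2\sum_i\Delta_i^{-1}$ |

*Table 1. Orders of regret for $m=1$. The last column assumes a unique best expert.*

### 4.1 Loss evaluation

We start with the structure of the saddle point and of the observation probabilities. The round index is suppressed.

**Lemma 1 (Weights and observation probabilities).** *In every round:*

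*(a) the saddle point $(p,w)$ exists and is unique, and all $p_i$ are positive;*

*(b) $w_{(r)}\ge r^{1/6}/2$ for $r\ge2$;*

*(c) $\sum_iq_i\le m$, $\ q_{(1)}\ge1/3$, and $\ 1/q_{(r)}\le\min\{12\kappa,\ 1+6\sqrt{rK}/m\}$;*

*(d) $Z^2\le8\sqrt m\,h_1(p)$.*

The entropy $h$ is not differentiable where coordinates tie, and such ties are common along the trajectory. Part (b) says that each expert still receives at least half the weight of its rank.

**Assumption 1 (Bounded effective range).** For some $\varepsilon>0$, unknown to the learner, $\varepsilon_t:=\max_{i,j}|\ell_t(i)-\ell_t(j)|\le\varepsilon$ almost surely for all $t$.

The losses themselves need not be bounded.

**Lemma 2 (Bias).** *Under Assumption 1, $B_t\le\varepsilon$ and $b_t\le\varepsilon_t$. Moreover, for all $\mathcal F_{t-1}$-measurable $x,x'\in\mathcal P$,*

$$\Big|\mathbb E\big[\langle x-x',\ell_t-\widehat\ell_t\rangle\,\big|\,\mathcal F_{t-1}\big]\Big|\le24\kappa\,\mathbb E[B_{t+1}-B_t\mid\mathcal F_{t-1}].$$

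The right side telescopes in expectation, so the total bias is at most $24\kappa\varepsilon$ at any horizon.

**Proposition 3 (Stability).** *For every $t$, every realization and every $x\in\mathcal P$,*

$$F_t(x)+\langle\widehat\ell_t,x\rangle\ \ge\ F_t(p_t)+\langle\widehat\ell_t,p_t\rangle-8h(p_t)(\gamma_{t+1}-\gamma_t).$$

The two parts of $h$ have different roles here. The part $h_0$ pays for the experts that are observed with probability one, and $h_1$ pays for the importance weights of the others. The inequality holds pathwise, which lets us use a random learning rate without any concentration argument.

### 4.2 Regret minimization

Lemma 2 and Proposition 3 reduce the regret to a weighted sum of entropies.

**Lemma 4 (Regret decomposition).** *Under Assumption 1, Algorithm 1 satisfies*

$$R_T\le\mathbb E\Big[8\sum_{t=1}^Th(p_t)(\gamma_{t+1}-\gamma_t)+432\sum_{t=1}^{T-1}h(p_{t+1})(\gamma_{t+1}-\gamma_t)\Big]+C\kappa\varepsilon.$$

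**Theorem 5 (Adversarial regret).** *Under Assumption 1, for every $T$, Algorithm 1 satisfies*

$$R_T\le C\sqrt\kappa\ \mathbb E\Big[\Big(\sum_{t=1}^T\varepsilon_t^2\Big)^{1/2}\Big]+C\kappa\varepsilon\qquad\text{and}\qquad R_T\le C\varepsilon\min\{T,\sqrt{\kappa T}\}.$$

We next consider losses with gaps.

**Assumption 2 (Gaps).** After a relabeling unknown to the learner, there are numbers $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K\le\varepsilon$ and $\Gamma\ge0$ such that

$$\mathbb E\sum_{t=1}^T\Delta_{I_t}\le R_T+\Gamma.$$

This is the self-bounding condition of Zimmert and Seldin (2021). It holds with $\Gamma=0$ if $\mathbb E[\ell_t(i)-\ell_t(1)\mid\mathcal F_{t-1}]\ge\Delta_i$ for all $t$ and $i$, and in particular for i.i.d. losses. It also holds if such a sequence is corrupted by a total of at most $\Gamma/2$ in expected sup norm.

For $n<K$ with $\Delta_{n+1}>0$, define

$$H_n=\sum_{i=n+1}^K\Big(\frac1m+\frac1i\Big)\frac1{\Delta_i}.$$

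**Theorem 6 (Gap-dependent regret).** *Under Assumptions 1 and 2, for every $n\in[K-1]$ with $\Delta_{n+1}>0$, Algorithm 1 satisfies*

$$R_T\le C\Big(\varepsilon\sqrt{\kappa(n)T}+\varepsilon^2H_n+\varepsilon\sqrt{\Gamma H_n}\Big).$$

*In particular, if $\Delta_2>0$ and $\Gamma=0$, then $R_T\le C\varepsilon^2H_1$.*

For $m=1$, the last bound is $O(\varepsilon^2\sum_i\Delta_i^{-1})$, which answers Q2. By the Cauchy–Schwarz inequality, $\sum_i\Delta_i^{-1}\le(K\sum_i\Delta_i^{-2})^{1/2}$. If one gap equals $\delta$ and the others are of order one, the two sides are of orders $K+1/\delta$ and $K+\sqrt K/\delta$.

For Q3, the $i$th best expert contributes $\varepsilon^2/(\min\{i,m\}\Delta_i)$ to the bound, up to a constant. Extra observations reduce this contribution proportionally until $m$ reaches $i$.

**Theorem 7 (Lower bound).** *Fix any learner, $2\le n\le K$, $T\ge1$ and $0<\delta\le\varepsilon/4$. There is an i.i.d. problem with losses in $\{0,\varepsilon\}$, gaps $\Delta_2=\dots=\Delta_n=\delta$, and $\Delta_i\ge\varepsilon/2$ for $i>n$, on which*

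$$R_T\ge\frac1{512}\min\Big\{\delta T,\ \frac{\varepsilon^2\kappa(n)}\delta\Big\}.$$

The proof combines the standard testing arguments for limited advice (Seldin et al., 2014) and for full information (Mourtada and Gaïffas, 2019).

**Corollary 8 (Optimality).** *Algorithm 1 simultaneously attains the minimax regret, up to universal constants, over the following classes:*

*(i) all environments satisfying Assumption 1, where the minimax regret is of order $\varepsilon\min\{T,\sqrt{\kappa T}\}$;*

*(ii) all i.i.d. problems satisfying Assumption 1 with $\Delta_2>0$ and $H_1\le H$, where it is of order $\varepsilon^2H$, for each $H\ge4\kappa/\varepsilon$ and $T\ge\varepsilon^2H^2/\kappa$.*

*Moreover, fix any $0<\Delta_2\le\dots\le\Delta_K\le\varepsilon/4$ and $T\ge\varepsilon^2\kappa/\Delta_2^2$. Over i.i.d. problems satisfying Assumption 1 whose sorted gaps are at least these values, the bound $C\varepsilon^2H_1$ is within a factor $O(1+\log\kappa)$ of the minimax regret.*

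## 5 Conclusion

We have shown that one algorithm adapts to an unknown effective range and to stochastic losses, for every observation budget. Rank weights make the cost of each update proportional to the current entropy (Proposition 3). This gives the minimax adversarial regret (Theorem 5) and removes the extra dependence on $K$ from the stochastic regret (Theorem 6).

Two finer questions remain. Our stochastic bound is tight as a function of $H_1$, but for an individual gap profile Corollary 8 leaves a logarithmic factor. When the best expert is not unique, our horizon-free bound has an additional term (Proposition 10), which we do not claim is necessary.

## Appendix A. Extensions

We first remove the observation of the incurred loss. In the decoupled model, losses lie in $[0,1]$ and only the experts in $S_t$ are observed.

**Corollary 9 (Decoupled exploration).** *In the decoupled model, run Algorithm 1 with $d_t=\ell_t$. Then Theorems 5 and 6 hold with $\varepsilon_t=\varepsilon=1$. For $m=1$, the regret is $O(\sqrt{KT})$ in every environment, and $O(\sum_{i\ge2}\Delta_i^{-1})$ on i.i.d. losses with a unique best arm.*

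We now return to the model of Section 3.1 and allow several optimal experts.

**Proposition 10 (Ties).** *Suppose that Assumption 1 holds and that $\mathbb E[\ell_t(i)-\ell_t(1)\mid\mathcal F_{t-1}]=\Delta_i$ for all $t$ and $i$, where $\Delta_1=\dots=\Delta_n=0<\Delta_{n+1}\le\dots\le\Delta_K$. Then for every $T$,*

$$R_T\le C\varepsilon^2\Big(H_n+\frac{\sqrt{\kappa(n)\,\kappa\log K}}{\Delta_{n+1}}\Big).$$

## Appendix B. Proofs

The proofs use two deterministic facts about $h$, Lemmas 11 and 12, which are proved in Section B.4.

### B.1 Loss evaluation

**Proof of Lemma 1.** (a) The objective is continuous on a product of compact convex sets, strictly convex in $p$, and affine in $w$. Hence a saddle point exists and its $p$-component is unique. Since $g'(0+)=\infty$, every $p_i$ is positive.

Put $\varphi_i(x)=g(x)+w_ix^{2/3}/\sqrt m$. The optimality conditions give a number $\nu$ such that

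$$L_i-\beta\varphi_i'(p_i)=\nu\qquad\text{for all }i.\tag{2}$$

These equations determine each $w_i$ as a strictly decreasing function of $\nu$. The sum $\sum_iw_i$ is constant on $\mathcal W$, so $w$ is unique.

(b) If $p_i>p_j$ and $w_i>w_j$, exchanging $w_i$ and $w_j$ would decrease $h_w(p)$, which is impossible at a saddle point. With our tie-breaking rule, it follows that $w_{(1)}\le\dots\le w_{(K)}$.

Any $r$ coordinates of a point of $\mathcal W$ sum to at least $\omega_1+\dots+\omega_r$. The sequence $(\omega_s)$ is concave and $\omega_1=0$, so this sum is at least $r\omega_r/2$. Therefore $w_{(r)}\ge\omega_r/2$.

(c) We have $\sum_r\pi_r=2$ and $\sum_r1/(2\sqrt{rK})\le1$, so $\sum_iq_i\le m$. Since $\pi_1=1$, we have $q_{(1)}\ge1/3$. Finally, $1/q_{(r)}\le\max\{1,6\sqrt{rK}/m\}$, which is at most $12\kappa$ by (1).

(d) Since $p_{(s)}\le1/s$, we have $z_s\le s^{-3/4}$. Thus

$$Z^2\le2\sum_{r\ge2}z_r\sum_{s=2}^rz_s\le8\sum_{r\ge2}r^{1/4}z_r=8\sqrt m\,h_1(p).\qquad\blacksquare$$

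**Proof of Lemma 2.** The first two claims follow from $|d_t(i)|\le\varepsilon_t$.

Let $\chi_t=\max_i(|d_t(i)|-B_t)_+$, and condition on $\mathcal F_{t-1}$ and $d_t$. The conditional mean of $\widehat\ell_t$ is $\bar d_t$. The vector $\ell_t-d_t$ has equal coordinates, so $\langle x-x',\ell_t\rangle=\langle x-x',d_t\rangle$. The conditional bias is therefore at most

$$|\langle x-x',d_t-\bar d_t\rangle|\le2\chi_t.$$

By Lemma 1(c), an expert attaining the maximum in $\chi_t$ belongs to $S_t$ with conditional probability at least $1/(12\kappa)$. On that event, $B_{t+1}-B_t\ge\chi_t$. Hence $\chi_t\le12\kappa\,\mathbb E[B_{t+1}-B_t\mid\mathcal F_{t-1},d_t]$. Averaging over $d_t$ proves the claim. $\blacksquare$

**Proof of Proposition 3.** If $b_t=0$, then $\widehat\ell_t=0$, and the claim holds because $p_t$ minimizes $F_t$. So assume $b_t>0$, which implies $\beta_t>0$. Relabel the experts by rank and drop the index $t$ where possible.

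*Step (i): Reduction to one dimension.* Let

$$D_r(y)=\varphi_r(p_r)+\varphi_r'(p_r)(y-p_r)-\varphi_r(y)\ge0.$$

We have $h(x)\le h_w(x)$ and $h(p)=h_w(p)$. Together with (2), this gives $F(x)-F(p)\ge\beta\sum_rD_r(x_r)$.

Put $v_r=\widehat\ell(r)-\widehat\ell(1)$. The coordinates of $x-p$ sum to zero, so

$$F(x)-F(p)+\langle\widehat\ell,x-p\rangle\ge\sum_{r\ge2}f_r(x_r),\qquad f_r(y):=\beta D_r(y)+v_r(y-p_r).\tag{3}$$

*Step (ii): Curvature.* Fix $r\ge2$, so that $2p_r\le1$, and define

$$a_r=\min\{g(p_r),\ \sqrt m\,z_r^2\}.$$

For $0<y\le2p_r$, Lemma 11(a) gives $-g''(y)\ge1/(4g(p_r))$. Lemma 1(b) gives

$$\frac{2w_r}{9\sqrt m}\,y^{-4/3}\ge\frac1{9\cdot2^{4/3}\sqrt m\,z_r^2}.$$

Since $9\cdot2^{4/3}<24$, we conclude that

$$-\varphi_r''\ge\frac1{24a_r}\quad\text{on }(0,2p_r].\tag{4}$$

*Step (iii): Localization.* Lemma 1(c) gives $|v_r|\le B(4+6\sqrt{rK}/m)$. We bound $a_r/p_r$ in two ways:

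$$\frac{a_r}{p_r}\le\sqrt m\,p_r^{1/3}r^{-1/6}\le\sqrt{\frac mr},$$

$$\frac{a_r}{p_r}\le\min\Big\{\sqrt{\log(e/p_r)},\ \sqrt m\,p_r^{1/3}\Big\}\le\sqrt{1+\tfrac32\log m}\le2\sqrt\kappa.$$

The second line follows by treating $p_r\le m^{-3/2}$ and $p_r>m^{-3/2}$ separately and using (1). Therefore

$$\frac{24a_r|v_r|}{p_r}\le24B\big(8\sqrt\kappa+6\sqrt{K/m}\big)\le432\sqrt\kappa\,B\le\beta.$$

By (4), $f_r'(2p_r)\ge\beta p_r/(24a_r)-|v_r|\ge0$. The convex function $f_r$ thus attains its minimum on $[0,2p_r]$. On that interval $D_r(y)\ge(y-p_r)^2/(48a_r)$, so

$$\min_{0\le y\le1}f_r(y)\ge-12a_rv_r^2/\beta.\tag{5}$$

*Step (iv): The quadratic term.* Consider $r\in S_t$ with $r\ge2$. If $q_r=1$, then $a_r\widehat\ell(r)^2\le b^2g(p_r)$. Otherwise $q_r\ge mz_r/(3Z)$, and $a_r\widehat\ell(r)^2\le9b^2Z^2/m^{3/2}$.

There are at most $m$ such indices. Lemmas 1(d) and 11(b) then give

$$\sum_{r\ge2}a_r\widehat\ell(r)^2\le b^2\big(5h_0(p)+72h_1(p)\big).$$

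Also $\widehat\ell(1)^2\le9b^2$ and $\sum_{r\ge2}a_r\le5h_0(p)$. Using $v_r^2\le2\widehat\ell(r)^2+2\widehat\ell(1)^2$, we obtain

$$\sum_{r\ge2}a_rv_r^2\le b^2\big(100h_0(p)+144h_1(p)\big)\le144\,b^2h(p).$$

By (5), the right side of (3) is at least $-1728\,b_t^2h(p_t)/\beta_t$.

Finally, $b_t\le B_t$ and $\kappa\ge1$ imply $\beta_t\ge432\gamma_{t+1}$. Since $b_t^2\le2\gamma_{t+1}(\gamma_{t+1}-\gamma_t)$, we get $1728\,b_t^2/\beta_t\le8(\gamma_{t+1}-\gamma_t)$. $\blacksquare$

### B.2 Regret minimization

**Proof of Lemma 4.** Apply Proposition 3 with $x=p_{t+1}$:

$$\begin{aligned}F_{t+1}(p_{t+1})&=F_t(p_{t+1})+\langle\widehat\ell_t,p_{t+1}\rangle-(\beta_{t+1}-\beta_t)h(p_{t+1})\\&\ge F_t(p_t)+\langle\widehat\ell_t,p_t\rangle-8h(p_t)(\gamma_{t+1}-\gamma_t)-(\beta_{t+1}-\beta_t)h(p_{t+1}).\end{aligned}$$

We have $F_1\equiv0$. Since $h(e_j)=0$, we also have $F_{T+1}(p_{T+1})\le\langle L_{T+1},e_j\rangle$. Summing over $t$ gives, for every $j$,

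$$\sum_{t=1}^T\langle\widehat\ell_t,p_t-e_j\rangle\le8\sum_{t=1}^Th(p_t)(\gamma_{t+1}-\gamma_t)+\sum_{t=1}^T(\beta_{t+1}-\beta_t)h(p_{t+1}).$$

Now expand $\beta_{t+1}-\beta_t$ and use $h\le4\sqrt\kappa$ from Lemma 11(c). The increments of $B_t$ contribute at most $1728\kappa\varepsilon$ in total. The final term $432h(p_{T+1})(\gamma_{T+1}-\gamma_T)$ is also at most $1728\kappa\varepsilon$.

Lastly, $\mathbb E[\ell_t(I_t)-\ell_t(j)]=\mathbb E\langle\ell_t,p_t-e_j\rangle$. By Lemma 2, replacing $\widehat\ell_t$ with $\ell_t$ changes the expected sum by at most $24\kappa\varepsilon$. $\blacksquare$

**Proof of Theorem 5.** Insert $h\le4\sqrt\kappa$ into Lemma 4 and use $\gamma_{T+1}^2\le\sum_t\varepsilon_t^2$. This proves the first bound. If $T\ge\kappa$, then $\kappa\le\sqrt{\kappa T}$, and the second bound follows from the first. If $T<\kappa$, use $R_T\le\varepsilon T$. $\blacksquare$

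**Proof of Theorem 6.** We may assume $R_T>0$. We may also assume $T\ge\kappa(n)$, since otherwise $R_T\le\varepsilon T\le\varepsilon\sqrt{\kappa(n)T}$. Because $\Delta_i\le\varepsilon$, we then have

$$\kappa\varepsilon=\kappa(n)\varepsilon+(\kappa-\kappa(n))\varepsilon\le\varepsilon\sqrt{\kappa(n)T}+\varepsilon^2H_n.\tag{6}$$

Fix $\mu>0$. Apply Lemma 12 with $s=\mu\gamma$ and integrate over $\gamma\in[\gamma_t,\gamma_{t+1}]$. Since $\gamma_{t+1}^2-\gamma_t^2\le\varepsilon^2$, every $p\in\mathcal P$ satisfies

$$h(p)(\gamma_{t+1}-\gamma_t)\le7\sqrt{\kappa(n)}\,(\gamma_{t+1}-\gamma_t)+\frac{\mu\varepsilon^2}2\langle\Delta,p\rangle+\int_{\gamma_t}^{\gamma_{t+1}}\psi(\mu\gamma)\,d\gamma.$$

This holds pathwise, so we may use it with both $p=p_t$ and $p=p_{t+1}$ in Lemma 4. The integrals sum to at most $16H_n/\mu$, and $\gamma_{T+1}\le\varepsilon\sqrt T$. Assumption 2 gives $\mathbb E\sum_{t\le T}\langle\Delta,p_t\rangle\le R_T+\Gamma$. Hence

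$$R_T\le440\Big(7\varepsilon\sqrt{\kappa(n)T}+\frac{\mu\varepsilon^2}2(R_T+\Gamma)+\frac{16H_n}\mu\Big)+C\kappa\varepsilon.$$

Take $\mu=\lambda/(220\varepsilon^2)$ with $0<\lambda\le1/2$. Moving $\lambda R_T$ to the left and using (6) yields

$$R_T\le C\Big(\varepsilon\sqrt{\kappa(n)T}+\lambda\Gamma+\frac{\varepsilon^2H_n}\lambda\Big).$$

Choose $\lambda=\min\{1/2,\ \varepsilon\sqrt{H_n/\Gamma}\}$, with $\lambda=1/2$ if $\Gamma=0$. The last assertion of the theorem is the case $n=1$, where $\kappa(1)=0$. $\blacksquare$

**Proof of Theorem 7.** Rescale so that $\varepsilon=1$. Under $P_0$, the first $n$ experts have independent Bernoulli$(1/2)$ losses, and the others have loss $1$. For $j\in[n]$, let $P_j$ be the same except that expert $j$ has mean $1/2-\delta$. Each $P_j$ has the stated gaps.

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. For $\delta\le1/4$, both $\mathrm{kl}(1/2,1/2-\delta)$ and $\mathrm{kl}(1/2-\delta,1/2)$ are at most $4\delta^2$.

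Fix $t$, and restrict these laws to the learner's randomness and its observations before round $t$. Put $\alpha_t=n^{-1}\sum_jP_j(I_t=j)$. We bound $\alpha_t$ in two ways.

First, at most $2m$ losses are observed per round. The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le8m\delta^2(t-1)$. By Pinsker's and Jensen's inequalities,

$$\alpha_t\le\frac1n+\sqrt{\frac{4m\delta^2(t-1)}n}.$$

Thus $\alpha_t\le3/4$ whenever $t-1\le n/(64m\delta^2)$.

Second, $\mathrm{KL}(P_j\|P_0)\le4\delta^2(t-1)$. Let $\alpha'=n^{-1}\sum_jP_0(I_t=j)\le1/n$. Data processing and joint convexity give $\mathrm{kl}(\alpha_t,\alpha')\le4\delta^2(t-1)$. If $\alpha_t>3/4$, then

$$\mathrm{kl}(\alpha_t,\alpha')>\mathrm{kl}(3/4,1/n)\ge\frac{\log n}{10}.$$

The last inequality follows from Pinsker's inequality for $n=2$, and from $\mathrm{kl}(3/4,1/n)\ge\frac34\log n-\log2$ for $n\ge3$. Thus $\alpha_t\le3/4$ whenever $t-1\le\log n/(40\delta^2)$.

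By (1), one of the two conditions holds whenever $t-1\le\kappa(n)/(128\delta^2)$. Each such round contributes at least $\delta/4$ to the regret averaged over $j$. There are at least $\min\{T,\kappa(n)/(128\delta^2)\}$ such rounds, so some $P_j$ satisfies the claim. $\blacksquare$

**Proof of Corollary 8.** The upper bounds are Theorems 5 and 6. For (i), apply Theorem 7 with $n=K$ and $\delta=(\varepsilon/4)\min\{1,\sqrt{\kappa/T}\}$. For (ii), apply it with $n=K$ and $\delta=\kappa/H$, so that $H_1=H$.

For the last assertion, apply Theorem 7 with $\delta=\Delta_n$ for each $n\ge2$. This gives the lower bound $\varepsilon^2W/512$, where $W=\max_{n\ge2}\kappa(n)/\Delta_n$. Since $\kappa(2)\ge1/2$,

$$H_1\le W\sum_{i=2}^K\frac{\kappa(i)-\kappa(i-1)}{\kappa(i)}\le W\big(1+\log(2\kappa)\big).\qquad\blacksquare$$

### B.3 Extensions

**Proof of Corollary 9.** The upper-bound proofs use three properties of $d_t$:

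- the vector $\ell_t-d_t$ has equal coordinates;
- $\|d_t\|_\infty\le\varepsilon_t$;
- $d_t$ is independent of $S_t$ given $\mathcal F_{t-1}$.

All three hold for $d_t=\ell_t$ with $\varepsilon_t=1$. $\blacksquare$

**Proof of Proposition 10.** Here $R_T=\sum_{t\le T}\mathbb E\langle\Delta,p_t\rangle$. Let

$$T_0=\big\lceil C_0\,\kappa\varepsilon^2\log K/\Delta_{n+1}^2\big\rceil,$$

where $C_0$ is a sufficiently large universal constant. Theorem 6 bounds the regret of the first $T_0$ rounds as claimed. It remains to show that later rounds contribute $O(\varepsilon^2H_n)$. Fix $i>n$.

*Step (i): The estimated gap.* Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and define

$$\xi_t=\widehat\ell_t(i)-\widehat\ell_t(1)+48\kappa(B_{t+1}-B_t),\qquad\eta_t=\mathbb E_t[B_{t+1}-B_t].$$

Lemmas 1(c) and 2 give

$$|\xi_t|\le72\kappa\varepsilon,\qquad\mathbb E_t\xi_t\ge\Delta_i+24\kappa\eta_t,\qquad\mathbb E_t\xi_t^2\le72\kappa\varepsilon^2+6912\kappa^2\varepsilon\eta_t.$$

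Set $\theta=\Delta_i/(288\kappa\varepsilon^2)$. Since $\Delta_i\le\varepsilon$, we have $\theta|\xi_t|\le1$ and $\theta\,\mathbb E_t\xi_t^2\le\Delta_i/4+24\kappa\eta_t$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ then gives $\mathbb E_te^{-\theta\xi_t}\le e^{-3\theta\Delta_i/4}$.

By Markov's inequality, $\sum_{t\le\tau}\xi_t\ge\tau\Delta_i/2$ except with probability $e^{-\tau\theta\Delta_i/4}$. On this event, for $\tau\ge T_0$,

$$L_{\tau+1}(i)-L_{\tau+1}(1)\ge\tau\Delta_i/2-48\kappa\varepsilon\ge\tau\Delta_i/4.$$

*Step (ii): The probability of playing $i$.* For $\tau\ge T_0$, we have $\beta_{\tau+1}\le864\varepsilon\sqrt\tau$. Let $x=p_{\tau+1,i}$. On the event from Step (i), equation (2) and $\varphi_1'\ge0$ imply

$$\sqrt{\log(e/x)}+\frac{K^{1/6}}{\sqrt m}\,x^{-1/3}\ge\varphi_i'(x)\ge\frac{\sqrt\tau\,\Delta_i}{3456\,\varepsilon}.$$

One of the two terms on the left is at least half the right side. Solving for $x$ in each case and adding the exceptional probability, we get

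$$\mathbb E\,p_{\tau+1,i}\le C\exp\Big(-\frac{c\tau\Delta_i^2}{\kappa\varepsilon^2}\Big)+\frac{C\sqrt K\,\varepsilon^3}{m^{3/2}\tau^{3/2}\Delta_i^3},$$

where $c$ does not depend on $C_0$.

*Step (iii): Summation.* Multiply by $\Delta_i$ and sum over $\tau\ge T_0$. If $cC_0\ge2$, the first term contributes at most

$$\frac{C\kappa\varepsilon^2}{K^2\Delta_i}\le\frac{C\varepsilon^2}{i\Delta_i}.$$

By (1), $T_0\ge K\varepsilon^2/(m\Delta_i^2)$, so the second term contributes at most $C\varepsilon^2/(m\Delta_i)$. Summing over $i>n$ gives $C\varepsilon^2H_n$. $\blacksquare$

### B.4 Auxiliary lemmas and their proofs

**Lemma 11.** *(a) The function $g$ is increasing and strictly concave, with $g'(0+)=\infty$. It satisfies $g'(x)\le\sqrt{\log(e/x)}$ and $-g''(x)\ge1/(2g(x))$ on $(0,1]$, and $g(2x)\le2g(x)$ for $x\le1/2$.*

*(b) For $p\in\mathcal P$, $\ h_0(p)\le\sum_{r\ge2}g(p_{(r)})\le5h_0(p)$.*

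*(c) For $p\in\mathcal P$, $\ 0\le h(p)\le4\sqrt\kappa$, and $h(e_j)=0$.*

*Proof.* (a) With $\lambda=\log(e/x)\ge1$,

$$g'(x)=\sqrt\lambda-\frac1{2\sqrt\lambda},\qquad-g''(x)=\frac1{2x\sqrt\lambda}+\frac1{4x\lambda^{3/2}}.$$

All claims follow from these formulas and $g(0)=0$.

(b) The first inequality holds because $g(p_{(1)})\le1$. For the second, write $h_0(p)=\sum_i(g(p_i)-p_i)$, in which every term is nonnegative. For $x\le1/2$ we have $g(x)\ge5x/4$, and hence $g(x)-x\ge g(x)/5$.

(c) Nonnegativity follows from (b), and $h(e_j)=0$ by substitution. Jensen's inequality gives $h_0(p)\le\sqrt{1+\log K}-1\le\sqrt{2\kappa}$. Since $p_{(r)}\le1/r$, we have $h_1(p)\le m^{-1/2}\sum_{r=2}^Kr^{-1/2}\le2\sqrt\kappa$. $\blacksquare$

**Lemma 12.** *Let $0=\Delta_1\le\dots\le\Delta_K$, and let $n\in[K-1]$ satisfy $\Delta_{n+1}>0$. There is a function $\psi\ge0$ with $\int_0^\infty\psi(s)\,ds\le16H_n$ such that*

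$$h(p)\le7\sqrt{\kappa(n)}+s\langle\Delta,p\rangle+\psi(s)\qquad\text{for all }p\in\mathcal P,\ s>0.$$

*Proof.* Sorting $p$ in decreasing order leaves $h(p)$ unchanged and does not increase $\langle\Delta,p\rangle$. So assume $p_r=p_{(r)}$. By Lemma 11(b),

$$h(p)\le\sum_{r\ge2}\Big(g(p_r)+\frac{r^{1/6}p_r^{2/3}}{\sqrt m}\Big).\tag{7}$$

Put $y_r=\sqrt{3\log r}$. Then $y_1=0$, and $y_r\ge\sqrt{1+\log r}$ for $r\ge2$.

*Ranks up to $n$.* By Jensen's inequality and $p_r\le1/r$, the terms of (7) with $2\le r\le n$ sum to at most $y_n+2\sqrt{\kappa(n)}$.

*Ranks above $n$.* Since $\log v\le v^{2/3}$ for $v\ge1$,

$$g(p_r)\le p_r\sqrt{1+\log r}+p_r\sqrt{\log\frac1{rp_r}}\le y_rp_r+r^{-1/3}p_r^{2/3}.$$

The $r$th term of (7) is therefore at most $y_rp_r+A_rp_r^{2/3}$, where $A_r=r^{1/6}(m^{-1/2}+r^{-1/2})$. We subtract half of $s\Delta_rp_r$ from each of these two pieces.

For the linear piece,

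$$\sum_{r>n}p_r\Big(y_r-\frac{s\Delta_r}2\Big)\le\max_{r>n}\Big(y_r-\frac{s\Delta_r}2\Big)_+\le y_n+\psi_1(s),$$

where

$$\psi_1(s)=\sum_{k>n}(y_k-y_{k-1})\,\mathbb 1\{2y_k>s\Delta_k\}.$$

To see the second inequality, note that $(y_r-s\Delta_r/2)_+$ is the length of the set $\{y\in[0,y_r]:y>s\Delta_r/2\}$. For $n<k\le r$, this set meets $[y_{k-1},y_k]$ only if $2y_k>s\Delta_r\ge s\Delta_k$. Moreover,

$$\int_0^\infty\psi_1(s)\,ds=\sum_{k>n}\frac{2y_k(y_k-y_{k-1})}{\Delta_k}\le\sum_{k>n}\frac{2(y_k^2-y_{k-1}^2)}{\Delta_k}\le\sum_{k>n}\frac{12}{k\Delta_k}.$$

For the other piece, use $p_r\le1/r$ and the identity $\max_{x\ge0}(Ax^{2/3}-ax)=4A^3/(27a^2)$ for $a>0$. These give

$$\sum_{r>n}\Big(A_rp_r^{2/3}-\frac{s\Delta_r}2p_r\Big)\le\psi_2(s):=\sum_{r>n}\min\Big\{A_rr^{-2/3},\ \frac{A_r^3}{s^2\Delta_r^2}\Big\}.$$

Since $\int_0^\infty\min\{a,b/s^2\}\,ds=2\sqrt{ab}$,

$$\int_0^\infty\psi_2(s)\,ds=\sum_{r>n}\frac{2(m^{-1/2}+r^{-1/2})^2}{\Delta_r}\le4H_n.$$

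Take $\psi=\psi_1+\psi_2$. By (1), the remaining terms satisfy $2y_n+2\sqrt{\kappa(n)}\le(2\sqrt6+2)\sqrt{\kappa(n)}\le7\sqrt{\kappa(n)}$. $\blacksquare$
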